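\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathsf{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EA}{S^{\mathrm{EA}}}
\newcommand{\ME}{S^{\mathrm{ME}}}
\newcommand{\NS}{S^{\mathrm{NS}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Undecidability of approximate one-shot entanglement assisted coding:\\ A sharp threshold for maximally entangled assistance}
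\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position-based decoding meets the one-shot converse for entanglement assisted communication up to a slack in the error and an additive term logarithmic in that slack. We show that no computable converse can remove this term. Let $c_\lambda$ be the mean of $\sqrt t$ under the Marchenko--Pastur law of rational ratio $\lambda\in(0,1]$. For classical-quantum channels assisted by maximally entangled states, it is undecidable whether $M$ messages can be sent without error or every code for $\lambda M$ messages succeeds with probability at most $c_\lambda^2+\eps$. The constant $c_\lambda^2$ is optimal. Thus, in this model, a semidefinite program approximates the best success probability within the factor $64/(9\pi^2)$, and no algorithm achieves a better constant. For arbitrary finite dimensional entanglement we prove the same undecidability with $c_\lambda$ in place of $c_\lambda^2$, already for classical channels; we do not know if this constant is optimal. Consequently, no algorithm confines the one-shot entanglement assisted capacity at error $\delta$ to an interval of length $\log_2(1/\delta)-3-o(1)$, as $\delta\to0$.
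\end{abstract}

\section{Introduction}

A coding theorem tells us how much a channel can carry, and it lets us find this number by a calculation. For many independent uses of a channel with shared entanglement, both aims are met by a concave maximization of the mutual information \cite{BSST}. For a single use, the known answers are approximate. It is natural to ask whether a better protocol or a better converse could make them exact.

The basic one-shot result is the position-based decoding theorem of Anshu, Jain and Warsi \cite{AJW}. Suppose a test accepts the joint state of the channel output and a reference with probability $1-\eps$, and accepts the product of its marginals with probability $1/M$. Then Alice can send about $\delta M$ messages to Bob with error $O(\eps+\delta)$. The converse of Matthews and Wehner \cite{MW} is expressed through the same kind of test. The two bounds differ by about $\log(1/\delta)$ bits.

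We show that this difference is unavoidable for every converse that an algorithm can evaluate. When the parties share maximally entangled states and the channel has a classical input, we determine the unavoidable loss exactly.

Write $\EA(\cN,M)$ for the best average success probability of sending one of $M$ messages through one use of $\cN$, with any finite dimensional shared state. Write $\ME(\cN,M)$ when the shared state is maximally entangled, of unrestricted dimension. The encoder and decoder are arbitrary in both cases. For $0<\lambda\le1$ let $\mu_\lambda$ be the Marchenko--Pastur law with mean $1$ and variance $\lambda$, and put
\[
c_\lambda=\int\sqrt t\,d\mu_\lambda(t).\qquad\text{Then}\quad c_1=\frac8{3\pi},\qquad c_\lambda=1-\frac\lambda8+o(\lambda)\quad(\lambda\to0).
\]

\noindent{\bf Maximally entangled assistance:} Our main result is the following.

\begin{theorem}\label{thm:me}
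Fix a rational $\lambda\in(0,1]$ and $\eps>0$. There is an algorithm that maps a Turing machine to a classical-quantum channel $\cN$ with rational entries and an integer $M$, with $\lambda M$ an integer, such that:
\begin{enumerate}
\item if the machine halts, then $\ME(\cN,M)=1$;
\item if it does not halt, then $\ME(\cN,\lambda M)\le c_\lambda^2+\eps$.
\end{enumerate}
\end{theorem}

The constant cannot be lowered. Let $\NS\ge\EA$ be the non-signalling success probability, which is a semidefinite program. Proposition~\ref{prop:ach} gives $\ME(\cN,\lambda M)\ge c_\lambda^2\,\NS(\cN,M)$ for all classical-quantum channels. So for these channels the problem of approximating $\ME$ passes directly from a semidefinite program to an undecidable problem at the ratio $c_1^2=64/(9\pi^2)\approx0.7205$.

\vspace{0.1in}
\noindent{\bf Outline of the proof:} The channel takes a question and an answer of a nonlocal game. It hides the question at a random position in a list, and writes that position in a basis selected by the answer. Players who win the game can read the position. Otherwise they meet bases that are freely independent. The difficulty is that a code need not resemble a strategy for the game: many messages may share a channel input, and their states on Bob's register may overlap in any manner. We merge the subspaces that share an input, and construct a family of operators that dominate the output states of all messages (Lemma~\ref{lem:key}). Their log-determinants are bounded linearly in the merged dimension, however unevenly that dimension is distributed. Integrating over the family gives $c_\lambda^2$.

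\vspace{0.1in}
\noindent{\bf Arbitrary entanglement:} Here our constant is weaker, but the channel is classical.

\begin{theorem}\label{thm:ea}
Fix a rational $\lambda\in(0,1]$ and $\eps>0$. There is an algorithm that maps a Turing machine to a classical channel $\cN$ with rational entries and an integer $M$, with $\lambda M$ an integer, such that:
\begin{enumerate}
\item if the machine halts, then $\ME(\cN,M)=\EA(\cN,M)=1$;
\item if it does not halt, then $\EA(\cN,\lambda M)\le c_\lambda+\eps$.
\end{enumerate}
\end{theorem}

In particular, the logarithmic term in \cite{AJW} is necessary up to an additive constant (Corollaries~\ref{cor:conv} and~\ref{cor:cap}). We do not determine the exact approximation threshold for $\EA$. For classical and for classical-quantum channels it lies between $0.7205$ and $0.8489$.

\vspace{0.1in}
\noindent{\bf Outline of the proof:} We cut the spectrum of the shared state into bands whose width does not depend on the channel. Within a band, we replace the random contributions to Bob's state, one at a time, by deterministic operators. A concavity argument then bounds the result by its value for a flat spectrum.

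\subsection*{Comparison to previous works}

For classical channels without assistance, Barman and Fawzi \cite{BF} showed that the non-signalling value is a $(1-1/e)$-approximation and that doing better is NP-hard. Their hardness result rests on Feige's reduction to maximum coverage \cite{Feige}, and our channel follows the design of that reduction. Classical-quantum channels were considered in \cite{FSS}. With entanglement, Oufkir and Berta \cite{OB} obtained the ratio $1-1/e$ for measurement channels and a dimension dependent ratio in general. Entanglement can raise the one-shot success probability of a classical channel \cite{CLMW,HMSW}, so upper bounds on unassisted codes do not apply to our problem.

Undecidability was known at zero error. Bhattacharyya, Mehta and Zhao \cite{BMZ} proved it for classical-quantum channels with maximally entangled states and projective decoders. Douglas and Mghirbi \cite{DM} proved it for classical channels with arbitrary finite dimensional entanglement. Those statements separate perfect codes from imperfect ones, with no fixed gap in the success probability. Our source of hardness is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} together with parallel repetition \cite{DSV}. Related thresholds for quantum constraint satisfaction are discussed in \cite{MS}.

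The number $64/(9\pi^2)$ occurs in Montanaro's bound for discriminating random states \cite{Mon} and in the little Grothendieck problem over the unitary group \cite{BKS}. The positivity argument in Lemma~\ref{lem:key} is related to Lehner's formula for norms of free operators \cite{Leh} and to the Bethe Hessian \cite{SKZ}. The term-by-term replacements follow Lindeberg's method.

\section{Preliminaries}

We write $\tau$ for the normalized trace, on matrices and also on a group von Neumann algebra tensored with matrices, and $\|X\|_2^2=\tau(X^\dagger X)$. Spectral projectors are written as $\ind{X>t}$, and $q^\perp=\id-q$. Identity factors are often omitted. Logarithms are natural unless marked otherwise. For $A\ge0$, Hermitian $p,q$ and $0<\eta\le1$, we repeatedly use
\begin{equation}\label{eq:split}
(p+q)A(p+q)\le(1+\eta)\,pAp+(2/\eta)\,qAq .
\end{equation}

\begin{definition}\label{def:code}
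A classical-quantum channel $\cN$ is a finite family of states $(\rho_x)$. In a code for $M$ messages, Alice measures her share of an entangled state with a POVM depending on $m$ and inputs the outcome $x$. This leaves Bob's $d$-dimensional share in a sub-normalized state $A_{m,x}/d$. The operator $\sigma=\sum_xA_{m,x}$ does not depend on $m$ and has $\tau\sigma=1$. For a maximally entangled state, $\sigma=\id$. Bob applies a POVM $(\Omega_m)$ and succeeds with probability $\frac1{Md}\sum_{m,x}\Tr\,\Omega_m(\rho_x\otimes A_{m,x})$. The suprema of this quantity are $\EA$ and $\ME$. Further, with $p$ ranging over probability distributions,
\[
\NS(\cN,M)=\max\Big\{\sum_xp_x\Tr\rho_xO_x:\ 0\le O_x\le\id,\ \sum_xp_xO_x=\id/M\Big\}.
\]
\end{definition}

We have $\ME\le\EA\le\NS$. For the second inequality, take $p_x=\frac1M\sum_m\tau A_{m,x}$ and let $p_xO_x$ be the partial trace of $\frac1{Md}\sum_m\Omega_m(\id\otimes A_{m,x})$ over Bob's share. Both $\ME$ and $\EA$ are non-increasing in $M$, since the worst message can be discarded.

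\begin{fact}\label{fact:log}
Let $X,Y$ be positive and invertible, and let $D\ge0$. Then
\begin{enumerate}
\item[(a)] $\tau\log X\le\tau\log Y+\tau(Y^{-1}(X-Y))$;
\item[(b)] $\tau\log(Y+D)-\tau\log Y=\tau\log(\id+D^{1/2}Y^{-1}D^{1/2})\ge\tau(Y^{-1}D)-\tau((Y^{-1}D)^2)$.
\end{enumerate}
In particular, $\tau\log$ is monotone and $D\mapsto\tau\log(\id+D)$ is subadditive.
\end{fact}
This follows from multiplicativity of the determinant \cite{FK} and the inequalities $\log t\le t-1$ and $\log(1+t)\ge t-t^2$ for $t>0$.

\vspace{0.05in}
Fix $\lambda$ and write $c=c_\lambda$. For $z>0$, $0\le s<1$ and a function $F$ of $z$, define
\[
f(z)=\int\frac{t\,d\mu_\lambda(t)}{z+t},\quad h=1-\lambda f,\quad \varphi(s)=-\log(1-s)-s,\quad \av F=\frac1{2\pi}\int_0^\infty F(z)\frac{dz}{\sqrt z}.
\]

\begin{fact}\label{fact:mp}
We have $zf=(1-f)h$, \ $\av{\log(1+t/z)}=\sqrt t$, \ $\av f=c/2$, \ and \ $\av{\varphi(\lambda f)+\lambda\varphi(f)}=\lambda c/2$.
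\end{fact}
\begin{proof}
The first identity is the Marchenko--Pastur equation \cite{MiSp}. The next two are elementary integrals. For the last, apply $\av\cdot$ to the formula of Verd\'u and Shamai \cite{VS},
\[
\varphi(\lambda f)+\lambda\varphi(f)+\lambda f=\lambda\int\log(1+t/z)\,d\mu_\lambda(t).
\]
It holds because both sides vanish at infinity and, by the first identity, have derivative $-\lambda f/z$.
\end{proof}

In a \emph{projection game}, questions $(u,v)$ are drawn from a rational distribution $\nu$. Alice answers $u\in\cU$ with $a$, Bob answers $v$ with $b\in\cB$, and they win if $b=\pi_{uv}(a)$.

\begin{fact}[\cite{JNVWY,DSV}; see also \cite{MS}]\label{fact:game}
For every $\delta>0$, an algorithm maps Turing machines to projection games with the following property. If the machine halts, there is a perfect strategy on a maximally entangled state. Otherwise every finite dimensional strategy wins with probability at most $\delta$.
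\end{fact}
To recall the derivation, the games of \cite{JNVWY} either have value at most $1/2$, or have a perfect strategy on a maximally entangled state in which measurements for jointly asked questions commute. Sending both questions to Alice and one of them to Bob gives a projection game, preserves such a strategy, and keeps the other case bounded away from $1$ \cite[Claim 5]{DSV}. Parallel repetition \cite[Theorem 1]{DSV} then reduces the soundness to $\delta$.

We may also assume that $u$ is uniform, that $\lambda|\cU|$ is an integer, that $\nu(u|v)\le\delta$, and that each $\pi_{uv}$ is defined everywhere. For the first three, split each $u$ into many copies, in number proportional to $\nu(u)$. This does not change the value. For the last, map rejected answers to a new label that names Alice's copy. Bob can guess the copy with probability at most $\delta$, so the soundness at most doubles.

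\begin{definition}[Measurement systems]\label{def:sys}
Let $\Gamma$ be the free product of copies $\Gamma_b$, $b\in\cB$, of an abelian group of order $k$ with characters $\chi_1,\dots,\chi_k$. Put $P_{b,i}=\frac1k\sum_{g\in\Gamma_b}\chi_i(g)\,g$. For each $b$ this is a projective measurement with $k$ outcomes. We use three left regular representations.
\begin{enumerate}
\item The {\bf free system} acts on $\ell^2(\Gamma)$.
\item A {\bf system of depth $\ell\ge2$} comes from a finite quotient of $\Gamma$ in which no nontrivial reduced word of length at most $\ell$ becomes trivial.
\item The {\bf classical system} comes from $\prod_b\Gamma_b$. In the Fourier basis, $P_{b,i}$ is the indicator function of $y_b=i$ on $y\in[k]^{\cB}$.
\end{enumerate}
\end{definition}
Free products of finite groups are residually finite, so a system of any depth can be found by exhaustive search. In the reductions we take $k=2^r$ and $\Gamma_b=\mathbb Z_2^r$, so all entries are rational. In all three cases $\tau P_{b,i}=1/k$, and $\tau(P_{b,i}P_{b',j})=1/k^2$ for $b\ne b'$. We write $\CE$ for the normalized partial trace over the system.

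\begin{lemma}\label{lem:transfer}
Given $K$ and $\beta>0$, one can compute $\ell$ with the following property. Let $X=X_0+\sum P_{b,i}\otimes X_{b,i}$ have Hermitian matrix coefficients, of any dimension, whose norms sum to at most $K$. Let $F$ be $K$-Lipschitz. Then the values of $\tau F(X)$ in the free system and in a system of depth $\ell$ differ by at most $\beta$.
\end{lemma}
\begin{proof}
The values agree for polynomials of degree at most $\ell$. Approximate $F$ on $[-K,K]$ within $\beta/2$ by a Bernstein polynomial.
\end{proof}

Fix a finite dimensional system. For a family $\mathbf A=(A_{m,i,b})$ of positive semidefinite matrices, put
\[
\rho_m=\sum_{i,b}P_{b,i}\otimes A_{m,i,b},\qquad \val(\mathbf A)=\max_{\text{POVM }\Omega}\sum_m\tau(\Omega_m\rho_m),\qquad\mass(\mathbf A)=\sum_m\tau\rho_m .
\]
The function $\val$ is monotone, subadditive and positively homogeneous. If $\rho_m\le Y$ for all $m$, then $\val\le\tau Y$. In particular, $\val\le\mass$.

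\begin{fact}[see \cite{Tyson}]\label{fact:sqrt}
If $\Omega$ is optimal and $T=\sum_m\rho_m\Omega_m\rho_m$, then $\val(\mathbf A)\le\tau\sqrt T\le\tau\big(\sum_m\rho_m^2\big)^{1/2}$.
\end{fact}
\begin{proof}
The column $U=(\Omega_m^{1/2})_m$ is an isometry, and the column $V=(\Omega_m^{1/2}\rho_m)_m$ has $V^\dagger V=T$. Hence $\val=\tau(U^\dagger V)\le\tau\sqrt T$. Finally, $\Omega_m\le\id$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\sigma>0$. If $A_{m,i,b}\le\theta\sigma$ for all indices and $\CE\rho_m\le D$ for all $m$, then
\[
\val(\mathbf A)\le\tau D+\tfrac12\sqrt\theta\,\big(\tau\sigma+\mass(\mathbf A)\big).
\]
\end{lemma}
\begin{proof}
Put $\hat A=\sigma^{-1/2}A\sigma^{-1/2}$ and $X_m=\sigma^{-1/2}(\rho_m-\CE\rho_m)\sigma^{-1/2}$. Terms with different $b$ are uncorrelated, so $\CE X_m^2\le\frac1k\sum_{i,b}\hat A_{m,i,b}^2\le\frac\theta k\sum_{i,b}\hat A_{m,i,b}$. Since $X_m\le\frac12(\sqrt\theta+X_m^2/\sqrt\theta)$, every $\rho_m$ is at most
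\[
D+\tfrac12\sqrt\theta\,\sigma+\tfrac1{2\sqrt\theta}\sum_{m'}\sigma^{1/2}X_{m'}^2\sigma^{1/2}.
\]
Take the trace.
\end{proof}

The next lemma is the main ingredient of Theorem~\ref{thm:me}. It assumes no bound on the operator norm of $\Lambda$.

\begin{lemma}[Free domination lemma]\label{lem:key}
Work in the free system. Let $E_{b,i}$ be projectors on $\mathbb C^d$, let $D\ge0$ act on $\mathbb C^d$, and let $f,\eta\in(0,1)$. Put
\[
\mathbf E_b=\sum_iP_{b,i}\otimes E_{b,i},\qquad\bar E_b=\frac1k\sum_iE_{b,i},\qquad\Lambda=\sum_b\bar E_b,\qquad\Theta=\sum_b\bar E_b^2,
\]
\[
\Delta=\frac{2\eta+(D+\Theta)/\eta}{1-f},\qquad X=\id+\Delta+\sum_b\Big(\frac f{1-f}\mathbf E_b-f\bar E_b\Big).
\]
\begin{enumerate}
\item If $0\le B_{b,i}\le E_{b,i}$ and $\frac1k\sum_{b,i}B_{b,i}\le D$, then $(1-\eta)\sum_{b,i}P_{b,i}\otimes B_{b,i}\le(1-f)X$.
\item $X\ge\eta$ and $\tau X^{-1}\le1$.
\item $\tau\log X\le\varphi(f)\,\tau\Lambda+\tau\Delta+3\eta^{-3}\tau\Theta$.
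\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_b$ project onto the reduced words that do not begin with a letter of $\Gamma_b$, and let $J$ project onto the empty word. Then $\sum_bJ_b^\perp=\id-J$ and $J_bP_{b,i}J_b=J_b/k$. Define $\mathbf B_b$ and $\bar B_b$ in the same way as $\mathbf E_b$ and $\bar E_b$.

Fix $b$ and a vector $y$, and write $y_0=J_by$, $y_1=y-y_0$. As $\mathbf E_b$ is a projector,
\begin{align*}
f\|\mathbf E_by\|^2+(1-f)\|y_1\|^2-f(1-f)\|\mathbf E_by_0\|^2
&\ge\|\mathbf E_b(fy+(1-f)y_1)\|^2\\
&\ge\|\mathbf B_b^{1/2}(y-(1-f)y_0)\|^2\\
&\ge(1-\eta)\|\mathbf B_b^{1/2}y\|^2-\eta^{-1}\|\mathbf B_b^{1/2}y_0\|^2 .
\end{align*}
The first step becomes an identity when $\|y_1\|$ is replaced by $\|\mathbf E_by_1\|$. In operator form, we have shown
\[
(1-\eta)\mathbf B_b\le f\mathbf E_b+(1-f)J_b^\perp-f(1-f)\,J_b\otimes\bar E_b+\bar B_b/\eta .
\]
Now $J_b\otimes\bar E_b=\bar E_b-J_b^\perp\otimes\bar E_b\ge\bar E_b-\eta J_b^\perp-\bar E_b^2/\eta$. Summing over $b$ gives
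\begin{equation}\label{eq:dom}
(1-\eta)\sum_b\mathbf B_b+(1-f)J+\eta\le(1-f)X .
\end{equation}
This proves item 1 and gives $X\ge J+\eta$. Hence $JX^{-1}J\le J$, that is, $\CE X^{-1}\le\id$. This proves item 2.

For item 3, start from $\id+\Delta$, for which $\tau\log(\id+\Delta)\le\tau\Delta$, and add the terms of $X$ one label at a time. Every partial sum is at least $\eta$, by \eqref{eq:dom} with the omitted projectors set to zero. Let $Y$ be the partial sum just before label $b$. Put
\[
Y'=Y-f\bar E_b+\bar E_b^2/\eta\ \ge\ \eta/2,\qquad w=f/(1-f).
\]
The next partial sum is at most $Y'+w\mathbf E_b$. Fact~\ref{fact:log}(a) gives
\[
\tau\log Y'-\tau\log Y\le-f\,\tau(\bar E_bY^{-1})+\eta^{-2}\tau\bar E_b^2 .
\]
For $t\ge0$ we have $\log(1+wt)\le\varphi(f)+ft$, the tangent at $t=1$. Applying this on the range of $\mathbf E_b$, Fact~\ref{fact:log}(b) gives
\[
\tau\log(Y'+w\mathbf E_b)-\tau\log Y'\le\varphi(f)\,\tau\mathbf E_b+f\,\tau(\mathbf E_bY'^{-1})=\varphi(f)\,\tau\bar E_b+f\,\tau(\bar E_bY'^{-1}).
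\]
The equality holds because $Y'$ involves only the other factors of the free product. Finally,
\[
\|Y'^{-1}-Y^{-1}\|_2\le2\eta^{-2}\|Y'-Y\|_2\le2\eta^{-3}\|\bar E_b\|_2 .
\]
So label $b$ increases $\tau\log$ by at most $\varphi(f)\tau\bar E_b+3\eta^{-3}\tau\bar E_b^2$. Sum over $b$.
\end{proof}

\section{A channel from a projection game}\label{sec:channel}

\subsection*{Description of the channel}

Take a game from Fact~\ref{fact:game} and a finite dimensional measurement system indexed by its label set $\cB$. Put $M=|\cU|$.

\begin{definition}\label{def:channel}
On input $(u,a)$, the channel $\cN$ draws $v$ from $\nu(\cdot|u)$ and a uniform position $i\in[k]$. It sets $u_i=u$ and draws the other $u_j$ independently from $\nu(\cdot|v)$. It outputs the classical list $e=(v,u_1,\dots,u_k)$ and the state $P_{b,i}/\Tr P_{b,i}$, where $b=\pi_{uv}(a)$.
\end{definition}

\subsection*{A perfect code in the halting case}

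Alice treats her message $u$ as a question, obtains an answer $a$ from the perfect strategy, and inputs $(u,a)$. Bob answers the question $v$ and thereby learns $b=\pi_{uv}(a)$. He measures $(P_{b,j})_j$, obtains $i$, and outputs $u_i$. This proves item 1 of both theorems.

\subsection*{General codes in the non-halting case}

Consider any code $(A_{m,u,a})$ for $\lambda M$ messages. Put $A_{m,u,v,b}=\sum_{a:\pi_{uv}(a)=b}A_{m,u,a}$. A list $e$ defines the family $\mathbf A_e$ with entries $A_{m,i,b}=A_{m,u_i,v,b}$. We use the same convention for other operators indexed by $(u,v,b)$.

Let $\E$ denote expectation under $\nu(e)=\nu(v)\prod_j\nu(u_j|v)$. On input $(u,a)$, the pair $(e,i)$ has probability $(M/k)\,\nu(e)$ if $u_i=u$, and zero otherwise. Substituting in Definition~\ref{def:code} shows that the success probability is at most $\lambda^{-1}\E\,\val(\mathbf A_e)$. Since each $u_i$ is uniform, $\E\,\mass(\mathbf A_e)=\lambda\,\tau\sigma$.

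A list has a repeated entry with probability at most $k^2\delta$, and $\rho_m\le k\sigma$ always. Let $\E'$ be the expectation in which such lists contribute zero. Then
\begin{equation}\label{eq:succ}
\text{success probability}\le\lambda^{-1}\big(\E'\val(\mathbf A_e)+k^3\delta\big).
\end{equation}
On all remaining lists,
\begin{equation}\label{eq:spread}
\sum_{i,b}A_{m,i,b}\le\sigma\qquad\text{for every }m .
\end{equation}

Soundness of the game enters only through the following lemma.

\begin{lemma}\label{lem:game}
Let $A_{m,u,a}\ge0$, $m\in[\lambda M]$, satisfy $\sum_{u,a}\tau A_{m,u,a}\le R$ for each $m$. For $L>0$ let $q_u=\ind{\sum_{m,a}A_{m,u,a}\le L}$. Suppose that
\[
0\le G_{u,v,b}\le C\qquad\text{and}\qquad G_{u,v,b}\le C\sum_mq_uA_{m,u,v,b}\,q_u .
\]
Put $\bar G_b=\frac1k\sum_iG_{u_i,v,b}$. Then
\[
\E\sum_i\tau q_{u_i}^\perp\le\frac{kR}L,\qquad\E\sum_b\tau\bar G_b^2\le C^2\Big(\frac Rk+L^2\delta\Big).
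\]
\end{lemma}
\begin{proof}
The mean of $\sum_{m,a}\tau A_{m,u,a}$ over $u$ is at most $R$, so the first bound is Markov's inequality. For the second, expand the square. The terms $i=j$ contribute at most $C^2R/k$. For $i\ne j$, put
\[
\alpha_{u,a}=\frac1L\sum_mq_uA_{m,u,a}q_u,\qquad\beta_{v,b}=\sum_{u'}\nu(u'|v)\sum_{a:\pi_{u'v}(a)=b}\alpha_{u',a}.
\]
Both families can be completed to POVMs. Given $v$, the questions $u_i$ and $u_j$ are independent, so
\[
\E\sum_b\tau(G_{u_i,v,b}G_{u_j,v,b})\le C^2L^2\sum_{u,v,a}\nu(u,v)\,\tau\big(\alpha_{u,a}\,\beta_{v,\pi_{uv}(a)}\big).
\]
The last sum is at most the winning probability of a strategy on a maximally entangled state, hence at most $\delta$.
\end{proof}

In the next two sections we choose constants in a stated order. An error is \emph{negligible} if that order lets us make it as small as we wish, uniformly over games, codes and dimensions.

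\section{Maximally entangled assistance}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
We use Definition~\ref{def:channel} with a system of depth $\ell$. The constants are chosen in the order
\[
\theta,\quad Z,\quad\eta,\quad\eta',\quad k,\quad L,\quad\delta,
\]
with $\theta,\eta,\eta',\delta$ small and $Z,k,L$ large. They depend only on $\lambda$ and $\eps$. The depth $\ell$ is computed from the game in Step 3. Here $\sigma=\id$, and by \eqref{eq:succ} it suffices to bound $\E'\val(\mathbf A_e)$ by $\lambda c^2$ plus a negligible error.

\vspace{2mm}
\noindent{\bf Step 1: Reduction to projectors.} Each $A=A_{m,i,b}$ satisfies $A=\min(A,\theta)+\int_\theta^1\ind{A>t}\,dt$. Let $V_t$ and $\lambda_t$ be the value and mass of the family $\Pi_{m,i,b}=\ind{A_{m,i,b}>t}$. Lemma~\ref{lem:small}, with $D=\id/k$, gives
\begin{equation}\label{eq:layers}
\E'\val(\mathbf A_e)\le\frac1k+\sqrt\theta+\int_\theta^1\E'V_t\,dt,\qquad\text{and}\qquad\int_\theta^1\E\lambda_t\,dt\le\lambda .
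\end{equation}
Fix $t$, and from now on let $\rho_m=\sum_{i,b}P_{b,i}\otimes\Pi_{m,i,b}$. Since $\Pi_{m,i,b}\le A_{m,i,b}/\theta$, we have $\E\lambda_t\le1/\theta$. By \eqref{eq:spread}, $\rho_m\le\sum_{i,b}\Pi_{m,i,b}\le1/\theta$.

\vspace{2mm}
\noindent{\bf Step 2: Merging the subspaces.} Take $q_i=q_{u_i}$ from Lemma~\ref{lem:game}, with $R=1$, and define
\[
Q_{b,i}=\sum_mq_i\Pi_{m,i,b}\,q_i,\qquad E_{b,i}=\ind{Q_{b,i}>\eta'} .
\]
Define $\Lambda$ and $\Theta$ as in Lemma~\ref{lem:key}. Rank is subadditive, so $\tau\Lambda\le\lambda_t$. The projector $E_{b,i}$ depends only on $(u_i,v,b)$ and is at most $Q_{b,i}/\eta'$. Thus Lemma~\ref{lem:game} applies with $C=1/(\theta\eta')$:
\begin{equation}\label{eq:Theta}
\E\,\tau\Theta\le(\theta\eta')^{-2}(1/k+L^2\delta).
\end{equation}
Write $E_{b,i}^\perp=(q_i-E_{b,i})+q_i^\perp$. By \eqref{eq:split}, for every $m$,
\[
\sum_{i,b}P_{b,i}\otimes E_{b,i}^\perp\Pi_{m,i,b}E_{b,i}^\perp\ \le\ N:=2\sum_{i,b}P_{b,i}\otimes Q_{b,i}E_{b,i}^\perp+\frac2\theta\sum_iq_i^\perp .
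\]
The operator $Q_{b,i}E_{b,i}^\perp$ has norm at most $\eta'$ and rank at most $\sum_m\operatorname{rank}\Pi_{m,i,b}$. Hence
\begin{equation}\label{eq:N}
\E\,\tau N\le2(\eta'+k/L)/\theta .
\end{equation}
Put $\rho_m'=\sum_{i,b}P_{b,i}\otimes E_{b,i}\Pi_{m,i,b}E_{b,i}$. Two more uses of \eqref{eq:split} give
\begin{equation}\label{eq:merge}
\rho_m\le(1+\eta)\rho'_m+\frac2\eta N,\qquad\CE\rho'_m\le D:=\frac2{\theta k}+2\,\CE N .
\end{equation}

\vspace{2mm}
\noindent{\bf Step 3: Dominating all messages.} Fix $z\in[1/Z,Z]$ and $f=f(z)$. Note that $1/(1-f)$ is bounded in terms of $Z$. Define $X$ by the formula of Lemma~\ref{lem:key}, now in the system of depth $\ell$. Let $X'=\max(X,\eta)$, and let $N_m$ be the positive part of $(1-\eta)\rho'_m-(1-f)X$. In the free system, the lemma would give $X'=X$ and $N_m=0$.

The coefficients of $X$ and $\rho'_m$ have norms bounded in terms of our constants and $|\cB|$, independently of the code. By Lemma~\ref{lem:transfer} we can therefore compute $\ell$ so that
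\[
\sum_m\tau N_m\le\delta,\qquad\tau X'^{-1}\le1+\delta,\qquad\tau\log X'\le\varphi(f)\lambda_t+\tau\Delta+3\eta^{-3}\tau\Theta+\delta .
\]
Set
\[
Y=\frac{1+\eta}{1-\eta}\,(X'+N'),\qquad N'=\frac1{1-f}\Big(\sum_mN_m+\frac2\eta N\Big).
\]
By \eqref{eq:merge} and Fact~\ref{fact:log}(a),
\begin{equation}\label{eq:cert}
\rho_m\le(1-f)Y\ \text{ for all }m,\qquad\tau Y^{-1}\le1+\delta,\qquad\tau\log Y\le\varphi(f)\lambda_t+\xi,
\end{equation}
where $\xi=\log\frac{1+\eta}{1-\eta}+\tau\Delta+3\eta^{-3}\tau\Theta+\delta+\tau N'/\eta$. Thus
\[
\xi=O_Z(\eta)+O_{Z,\eta}\big(\tau N+\tau\Theta+1/(\theta k)+\delta\big).
\]
By \eqref{eq:Theta} and \eqref{eq:N}, once $\theta$ and $Z$ are fixed, $\E'\xi$ can be made arbitrarily small, uniformly in $t$ and $z$.

\vspace{2mm}
\noindent{\bf Step 4: Probability of success.} Let $T=\sum_m\rho_m\Omega_m\rho_m$ for an optimal POVM. Facts~\ref{fact:sqrt} and~\ref{fact:mp} give
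\[
V_t\le\tau\sqrt T=c\av{\tau\log\big(\id+T/(c^2z)\big)} .
\]
Since $\tau T\le V_t/\theta\le\theta^{-2}$, the integrand is at most $\log(1+(c\theta)^{-2}/z)$. So the range $z\notin[1/Z,Z]$ contributes a negligible amount.

For $z\in[1/Z,Z]$, the first inequality in \eqref{eq:cert} implies $\rho_mY^{-1}\rho_m\le(1-f)\rho_m$. Hence $\tau(Y^{-1}T)\le(1-f)V_t$. Apply Fact~\ref{fact:log}(a) at the point $Y/h$, and use $h(1-f)/z=f$:
\begin{align*}
\tau\log\Big(\id+\frac T{c^2z}\Big)&\le\tau\log Y-\log h-1+h\,\tau Y^{-1}+\frac{h\,\tau(Y^{-1}T)}{c^2z}\\
&\le\varphi(\lambda f)+\lambda_t\,\varphi(f)+\frac{fV_t}{c^2}+\xi+\delta .
\end{align*}
The three main terms are nonnegative, so we may integrate them over all $z$. As $\av f=c/2$, the third contributes $V_t/2$ to the bound on $V_t$. Therefore, up to a negligible error,
\[
\E'V_t\le2c\av{\varphi(\lambda f)}+2c\av{\varphi(f)}\E\lambda_t .
\]
Insert this in \eqref{eq:layers}. The main term is at most $2c\av{\varphi(\lambda f)+\lambda\varphi(f)}=\lambda c^2$, as required.
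\end{proof}

\section{Arbitrary entanglement}

We now use the classical system, so $\cN$ is a classical channel. Operators on the output are functions of a uniform $y\in[k]^\cB$, and $\tau$ includes the average over $y$.

\subsection*{Shared states with bounded spectral ratio}

\begin{lemma}\label{lem:vector}
Let $\sigma>0$ and $H_z=h(z/\sigma^2)/z$. Then $(z+\sigma^2)^{-1}\le H_z\le1/z$. If $s>0$ and a unit vector $\psi$ satisfy $s\ket\psi\bra\psi\le\sigma$, then
\[
\av{\log\big(1+s^2\bra\psi H_z\ket\psi\big)}\le s\av{\varphi(f)+f}.
\]
\end{lemma}
\begin{proof}
Let $\mu'$ be the probability measure $\lambda\mu_\lambda$ plus an atom of weight $1-\lambda$ at zero. Then $H_z=H_z(\sigma)$, where $H_z(r)=\int(z+r^2t)^{-1}d\mu'(t)$. This gives the upper bound, and Jensen's inequality gives the lower bound.

By rescaling $\sigma$ and $z$, assume $s=1$. Let $r_j$ be the eigenvalues of $\sigma$ and put $p_j=|\psi_j|^2/r_j$. Then $\sum_jp_j\le1$ and $\sum_jp_jr_j=1$. Using $1-f=\int z(z+t')^{-1}d\mu_\lambda(t')$, we compute
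\[
g(r):=\av{(1-f)\,rH_z(r)}=\frac12\iint\frac r{r\sqrt t+\sqrt{t'}}\,d\mu'(t)\,d\mu_\lambda(t').
\]
This function is concave, with $g(0)=0$. Hence $\sum_jp_jg(r_j)\le g(1)$. Since $H_z(1)=f/(1-f)$, the tangent of $\log(1+x)$ at $H_z(1)$ gives
\[
\log(1+x)\le\varphi(f)+f+(1-f)(x-H_z(1)).
\]
Put $x=\bra\psi H_z\ket\psi=\sum_jp_jr_jH_z(r_j)$ and apply $\av\cdot$. The last term becomes $\sum_jp_jg(r_j)-g(1)\le0$.
\end{proof}

\begin{lemma}\label{lem:band}
Fix $R\ge1$ and $\eps'>0$. For all large enough $k$, and then all small enough $\delta$, the following holds in the non-halting case. Suppose $A_{m,u,a}\ge0$ and $\sum_{u,a}A_{m,u,a}=\sigma$ for each $m\in[\lambda M]$, where $\id\le\sigma\le R\,\id$. If $0\le B_{m,u,v,b}\le A_{m,u,v,b}$, then
\[
\E'\val(\mathbf B_e)\le(\lambda c+\eps')\,\tau\sigma .
\]
\end{lemma}

\begin{proof}
Choose constants in the order $Z,K,k,L,\delta$, with $K\ge Z$. Write $\kappa=\mass(\mathbf B_e)$, so that $\E\kappa\le\lambda\tau\sigma\le R$. Number the labels $1,\dots,n$ and put
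\[
\rho_{m,j}=\sum_{b\le j}B_{m,y_b,b},\qquad T_j=\sum_m\rho_{m,j}^2 .
\]
By Fact~\ref{fact:sqrt}, $\val(\mathbf B_e)\le\av{\tau\log(\id+T_n/z)}$. By \eqref{eq:spread}, $\rho_{m,j}\le R$ and $\CE\rho_{m,j}\le R/k$. In particular $\E'\tau T_n\le R^2$, so the range $z\notin[1/Z,Z]$ is negligible by Jensen's inequality.

\vspace{2mm}
\noindent{\bf The replacement.} Fix $z\in[1/Z,Z]$, and write $H=H_z$ and $C=z+R^2$. Define
\[
W_{b,i}=\sum_mB_{m,i,b}^2,\qquad G_{b,i}=W_{b,i}^{1/2}\big(\id+W_{b,i}^{1/2}HW_{b,i}^{1/2}\big)^{-1}W_{b,i}^{1/2},\qquad\bar G_b=\frac1k\sum_iG_{b,i}.
\]
Then $G_{b,i}\le H^{-1}\le C$ and $G_{b,i}\le W_{b,i}\le C\sum_mB_{m,i,b}$. Let $F$ project onto the span of the ranges of the projectors $q_{u_i}^\perp$ from Lemma~\ref{lem:game}. Put
\[
Y_j=z+KF+T_j+\sum_{b>j}\bar G_b .
\]

Fix $b$, and let $Y=Y_{b-1}-\bar G_b\ge z+KF$. This operator does not depend on $y_b$. On the event $y_b=i$,
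\[
Y_b=Y+W_{b,i}+\sum_m\big(B_{m,i,b}\,\rho_{m,b-1}+\rho_{m,b-1}B_{m,i,b}\big).
\]
With $B=B_{m,i,b}$ and $\rho=\rho_{m,b-1}$, the Cauchy--Schwarz inequality gives
\[
\big|\tau\big((Y+W_{b,i})^{-1}B\rho\big)\big|\le z^{-1}\sqrt{\tau B\cdot\tau(B\rho^2)}\le\frac{R\,\tau B}{z\sqrt k}.
\]
By Fact~\ref{fact:log}(a), dropping these cross terms costs at most $2R\kappa/(z\sqrt k)$ in total over all $b$.

Next put $l_{b,i}=\tau\log(\id+W_{b,i}^{1/2}HW_{b,i}^{1/2})$. Fact~\ref{fact:log} gives
\begin{align*}
\tau\log(Y+W_{b,i})-\tau\log Y&\le l_{b,i}+\tau\big((Y^{-1}-H)G_{b,i}\big),\\
\tau\log Y_{b-1}-\tau\log Y&\ge\tau(Y^{-1}\bar G_b)-\tau\big((Y^{-1}\bar G_b)^2\big).
\end{align*}
Since $Y^{-1}\le F^\perp/z+1/K$, the quadratic term is at most
\[
z^{-2}\|F^\perp\bar G_bF^\perp\|_2^2+3\,\tau\bar G_b^2/(zK).
\]
Let $\tilde G_b=\frac1k\sum_iq_{u_i}G_{b,i}\,q_{u_i}$. Then $F^\perp\bar G_bF^\perp=F^\perp\tilde G_bF^\perp$, and $\sum_b\tau\bar G_b^2\le C^2\kappa$. Averaging over $i$ and summing over $b$, we obtain
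\[
\tau\log Y_n\le\tau\log Y_0-\sum_b\tau(H\bar G_b)+\frac1k\sum_{b,i}l_{b,i}+\frac{2R\kappa}{z\sqrt k}+\frac{3C^2\kappa}{zK}+\frac1{z^2}\sum_b\tau\tilde G_b^2 .
\]
Fact~\ref{fact:log}(a) at $H^{-1}$ bounds the first two terms on the right by $\tau(zH-1-\log H)+K\tau F/z$. Lemma~\ref{lem:game} gives $\E\tau F\le kR/L$ and $\E\sum_b\tau\tilde G_b^2\le C^2(R/k+L^2\delta)$. Since $Y_n\ge z+T_n$, we conclude that, up to an error of negligible mean,
\[
\tau\log(\id+T_n/z)\le\tau\,\varphi\big(\lambda f(z/\sigma^2)\big)+\frac1k\sum_{b,i}l_{b,i}.
\]

\vspace{2mm}
\noindent{\bf Integration.} Both terms are nonnegative, so we may integrate over all $z$. The first gives $\av{\varphi(\lambda f)}\tau\sigma$. For the second, subadditivity gives
\[
l_{b,i}=\tau\log(\id+H^{1/2}W_{b,i}H^{1/2})\le\frac1d\sum_m\sum_{(s,\psi)}\log\big(1+s^2\bra\psi H\ket\psi\big),
\]
where $d$ is the dimension and $(s,\psi)$ runs over the eigenpairs of $B_{m,i,b}\le\sigma$. By Lemma~\ref{lem:vector}, the second term contributes at most $\kappa\av{\varphi(f)+f}$. Its mean is at most $\lambda\av{\varphi(f)+f}\tau\sigma$. By Fact~\ref{fact:mp} the two contributions sum to $\lambda c\,\tau\sigma$. As $\tau\sigma\ge1$, the lemma follows.
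\end{proof}

\subsection*{General shared states}

\begin{proof}[Proof of Theorem~\ref{thm:ea}]
Restrict Bob's share to the support of $\sigma$. Take a large integer $N$ and put $\theta=1/N$, $R=N^N$ and $\eta=\theta^{1/4}$. Choose $k\ge N$ and $\delta$ from Lemma~\ref{lem:band} with $\eps'=\theta$, and with $k^3\delta\le\theta$.

For an offset $o\in\{0,\dots,N-1\}$ and $j\in\mathbb Z$, let $r_j=N^oR^j$ and $p_j=\ind{r_j\le\sigma<r_{j+1}}$. Let $p_{<j}$ and $p_{>j}$ be the sums of the lower and the higher projectors. For each $A=A_{m,u,v,b}$, put
\[
A^{j}=A\,\ind{Nr_j\le A<r_{j+1}/N}.
\]
Each positive eigenvalue is missed by these intervals for exactly two offsets. Fix an offset for which the family $A-\sum_jA^j$ has expected mass at most $2\theta$. By \eqref{eq:split},
\[
\sum_jA^j\le(1+\eta)\sum_jB^j+\frac4\eta\big(A^-+A^+\big),
\]
where
\[
B^j=p_jA^jp_j,\qquad A^-=\sum_jp_{<j}A^jp_{<j},\qquad A^+=\sum_jp_{>j}A^jp_{>j}.
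\]

\noindent{\bf The lower part.} An eigenpair $(s,\psi)$ of $A^j\le\sigma$ with $s>0$ satisfies $\bra\psi\sigma^{-1}\ket\psi\le1/s$. Hence $\bra\psi p_{<j}\ket\psi\le r_j/s\le\theta$. So $\E\,\val(\mathbf A^-_e)\le\E\,\mass(\mathbf A_e^-)\le\theta$.

\vspace{2mm}
\noindent{\bf The higher part.} Summing a geometric series gives $A^+\le\theta\sum_jr_{j+1}p_{>j}\le2\theta\sigma$. From $p_{>j}=\id-p_j-p_{<j}$ we also get $A^+\le3(A+\sum_jB^j+A^-)$. By \eqref{eq:spread}, for every $m$,
\[
\frac1k\sum_{i,b}A^+_{m,i,b}\le\frac{6\sigma}k+\frac3k\sum_{m',i,b}A^-_{m',i,b}.
\]
Lemma~\ref{lem:small} now gives $\E'\val(\mathbf A_e^+)\le6/k+3\theta+\sqrt{2\theta}$.

\vspace{2mm}
\noindent{\bf The bands.} On the range of each nonzero $p_j$, apply Lemma~\ref{lem:band} to the operators $p_jA_{m,u,a}p_j/r_j$ and $B^j/r_j$. Restoring the normalization gives $\E'\val(\mathbf B^j_e)\le(\lambda c+\theta)\,\tau(p_j\sigma)$. These bounds sum to $\lambda c+\theta$.

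\vspace{2mm}
Altogether, $\E'\val(\mathbf A_e)\le\lambda c+O(\theta^{1/4})$. For large $N$, the theorem follows from \eqref{eq:succ}.
\end{proof}

\section{Optimality and consequences}

\subsection*{An achievability protocol}

To see that Theorem~\ref{thm:me} is sharp, we use the decoder of \cite{AJW}, with freely independent measurements on one register in place of independent registers. The final estimate is the one used for random states in \cite{Mon}.

\begin{proposition}\label{prop:ach}
For every classical-quantum channel and all integers $M\ge M'\ge1$, with $\lambda=M'/M$,
\[
\ME(\cN,M')\ge c_\lambda^2\,\NS(\cN,M).
\]
\end{proposition}

\begin{proof}
Assume $M\ge2$, and take a feasible $(p_x,O_x)$ of value $s$. We may assume $p$ is rational, by mixing the variables $(p_x,p_xO_x)$ with a small amount of a suitable solution having $O_x=\id/M$. Bob appends an ancilla $\ket0\in\mathbb C^M$ to the channel output. For $1\le j<M$, consider the projector onto the range of the isometry
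\[
\sqrt{O_x}\otimes\ket0\pm\sqrt{\id-O_x}\otimes\ket j .
\]
It accepts $\rho_x\otimes\ket0\bra0$ with probability $\Tr\rho_xO_x$. Its average, over $x\sim p$ and uniform $j$ and sign, is $\id/M$. List these projectors with the appropriate multiplicities as $R_1,\dots,R_k$, with corresponding inputs $x_1,\dots,x_k$.

\vspace{2mm}
\noindent{\bf Encoding:} Take a system $(P_{m,i})$ of depth $\ell$ with label set $[M']$. The parties share a maximally entangled state on its space. For message $m$, Alice measures $(P_{m,i}^{\mathsf T})_i$ and inputs $x_i$.

\vspace{2mm}
\noindent{\bf Decoding:} Put $\Pi_m=\sum_iP_{m,i}\otimes R_i$, $S=\sum_m\Pi_m$ and $B=(S+\beta)^{-1/2}$, where $\beta>0$. Bob uses $\Omega_m=B\Pi_mB$, completed to a POVM.

\vspace{2mm}
\noindent{\bf Probability of success:} By polynomial approximation, as $\ell\to\infty$ we may compute in the free system. The operator $\Pi_m^\circ=\Pi_m-1/M$ involves only nontrivial elements of $\Gamma_m$. So every product of the $\Pi_m^\circ$ with distinct adjacent indices has trace zero. That is, the $\Pi_m$ are free projectors of trace $1/M$.

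Let $\omega$ be the expectation in Bob's state for message $m$. His density operator involves only $\Gamma_m$, so $\omega$ vanishes on all these products except $\Pi_m^\circ$. Also $\omega(\Pi_m)=s$. Therefore, on the algebra generated by the projectors,
\[
\omega(X)=s\,\frac{\tau(X\Pi_m)}{\tau\Pi_m}+(1-s)\,\frac{\tau(X\Pi_m^\perp)}{\tau\Pi_m^\perp}.
\]
By the Cauchy--Schwarz inequality and symmetry,
\[
\omega(\Omega_m)\ge s\big(M\tau(\Pi_mB)\big)^2=s\big(\tau(SB)/\lambda\big)^2,
\]
which tends to $s(\tau\sqrt S/\lambda)^2$ as $\beta\to0$.

It remains to show $\tau\sqrt S\ge\lambda c_\lambda$. Let $G_1,\dots,G_{M'}$ be independent $n\times(n/M)$ complex Gaussian matrices with entries of variance $1/n$. In the polar decomposition $G_m=V_m|G_m|$, the Haar isometry $V_m$ is independent of $|G_m|$, and $|G_m|^2$ has mean $\id$. By concavity, the mean of $\tau(\sum_mG_mG_m^\dagger)^{1/2}$ is at most that of $\tau(\sum_mV_mV_m^\dagger)^{1/2}$. As $n\to\infty$, the first tends to $\lambda c_\lambda$ by the Marchenko--Pastur theorem, and the second tends to $\tau\sqrt S$ by Voiculescu's asymptotic freeness theorem \cite{MiSp}.
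\end{proof}

\subsection*{Limits of computable bounds}

\begin{corollary}\label{cor:approx}
On classical-quantum channels, $\frac{64}{9\pi^2}\NS\le\ME\le\EA\le\NS$. For $\gamma>64/(9\pi^2)$, no algorithm returns, for all such channels and all $M$, a number $s$ with $\gamma s\le\ME(\cN,M)\le s$. For $\gamma>8/(3\pi)$ the same is true of $\EA$, even on classical channels.
\end{corollary}
\begin{proof}
Take $\lambda=1$ in Proposition~\ref{prop:ach} and in the two theorems. For small $\eps$, such an algorithm would decide the halting problem.
\end{proof}

\begin{corollary}\label{cor:conv}
Let $U(\cN,M)\ge\ME(\cN,M)$ be the infimum of a sequence of rational numbers that an algorithm lists on input $(\cN,M)$. Fix a rational $\lambda\in(0,1]$ and $\eps>0$. Then there are a classical channel $\cN$ and an integer $M$ with $U(\cN,M)\ge1$ and $\EA(\cN,\lambda M)\le c_\lambda+\eps$. There are also a classical-quantum channel $\cN$ and an integer $M$ with $U(\cN,M)\ge1$ and $\ME(\cN,\lambda M)\le c_\lambda^2+\eps$.
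\end{corollary}
\begin{proof}
Otherwise $U<1$ would hold exactly for the channels of the non-halting machines, and those machines could be enumerated.
\end{proof}

This applies to $\NS$, and to the limit of any computable hierarchy of semidefinite upper bounds. If $\NS(\cN,M)=1$, the test $\sum_x\ket x\bra x\otimes O_x$ accepts the joint state with certainty and the product of its marginals with probability $1/M$. So the hypothesis testing quantity of \cite{AJW} can be at least $\log_2M$ at zero error, while every entanglement assisted code for $\lambda M$ messages has error at least $\lambda/8-o(\lambda)$.

\begin{corollary}\label{cor:cap}
Let $C_\delta(\cN)=\max\{\log_2M:\EA(\cN,M)\ge1-\delta\}$. For small fixed $\delta$, no algorithm returns, for every classical channel, an interval of length $\log_2(1/\delta)-3-o(1)$ containing $C_\delta(\cN)$. Here $o(1)$ is a suitable term that vanishes as $\delta\to0$. For $\ME$ and classical-quantum channels, the same holds with $\log_2(1/\delta)-2-o(1)$.
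\end{corollary}
\begin{proof}
Choose a rational $\lambda=(8+o(1))\delta$ with $c_\lambda<1-\delta$. For small $\eps$, Theorem~\ref{thm:ea} gives $C_\delta\ge\log_2M$ if the machine halts, and $C_\delta<\log_2(\lambda M)$ otherwise. An interval of length $\log_2(1/\lambda)$ would separate these cases. For $\ME$, use Theorem~\ref{thm:me} with $\lambda=(4+o(1))\delta$.
\end{proof}

\subsection*{Conclusion}

The logarithmic gap between position-based decoding and the one-shot converse cannot be closed by any computable bound. For classical-quantum channels with maximally entangled assistance, the non-signalling program already has the best worst-case approximation ratio of any algorithm.

For arbitrary shared states the optimal constant lies between $c_\lambda^2$ and $c_\lambda$, and we leave its value open. The obstacle is Step 2 of the proof of Theorem~\ref{thm:me}: the dimension of a span is subadditive, but its weight under a non-flat state need not be. It is also open whether classical channels suffice for the constant $c_\lambda^2$.

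\end{document}
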